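# Lower bounds for the method of generalized potentials and for network synthesis with undefined factors

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kosorukov's method of generalized potentials for linear network synthesis is known to be finite. It is shown that its longest run on networks with $n$ nodes and no parallel arcs has $2^{\Theta(n^2)}$ improving steps. The lower bound needs only two expandable arcs. It persists if every step must take a most violated optimality condition, provided that ties may be broken arbitrarily. With one expandable arc and a feasible start there are only $2^{O(n\log n)}$ improving steps. For $2\le l\le n$ scenarios, with zero expansion coefficients allowed, the optimal cost as a function of one demand has $n^{\Theta(ln)}$ linear pieces in the worst case, against at most $9^n$ for one scenario.

**Key-Words:** supply and demand problem, method of potentials, spanning tree, lower bound, parametric linear programming, scenarios.

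## 1 Introduction

The method of potentials is the simplex method written in terms of spanning trees. Kosorukov [1] extended it to the Gale model in which arc capacities can be enlarged by spending a resource. He proved finiteness by counting trees and extreme points, which gives $2^{O(m)}$ steps on a network with $m$ arcs. We ask how much of this count can be saved.

Zadeh [2] found networks with $n$ nodes on which the network simplex method, taking the largest violation, makes $2^{\Theta(n)}$ steps. Disser and Skutella [3] gave sparse examples. For arbitrary improving steps, Pak [4] constructed a monotone path of order $n!$ on the assignment polytope; see also [5]. We know of no published bound beyond $2^{\Theta(n\log n)}$, while on dense networks the count gives $2^{O(n^2)}$.

Section 3 closes this gap. As in [2, 3, 6], the run is doubled repeatedly. The earlier network examples spend new nodes on each doubling. Ours spends only a constant number of new arcs. In our example all violated conditions are violated equally, and the bound concerns the worst choice among them, a choice that [1] leaves free. It is not a bound for a prescribed tie-breaking rule, and in this respect it differs from [3], where every choice is unique. A polynomial variant of the network simplex method is known [7].

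Section 4 treats the scenario problem of [1] by a measure that does not depend on any algorithm, namely the number of linear pieces of the optimal cost.

## 2 Problem Formulation

A directed graph has $n$ nodes and $m$ arcs. The source $s$ has unlimited supply, and each other node $i$ has a demand $d_i\ge0$. The synthesis problem is

$$\min\sum_j x_j,\qquad \sum_{j\text{ into }i}y_j-\sum_{j\text{ out of }i}y_j=d_i\ \ (i\ne s),\qquad 0\le y_j\le a_jx_j+b_j,\quad x_j\ge0. \tag{1}$$

Here $a_j,b_j\ge0$, and arc $j$ is *expandable* if $a_j>0$. Before the method is applied, each zero coefficient $a_j$ is replaced by $\delta=(2\sum_{a_j>0}1/a_j)^{-1}$ [1, Theorem 2]. A flow then determines $x_j=(y_j-b_j)_+/a_j$, where $z_+=\max(z,0)$.

*Definition 1* [1]. Arc $j$ is a *0-arc* if $y_j=0$, and a *θ-arc* if $y_j=b_j>0$.

A *state* consists of a flow and a spanning tree such that every arc outside the tree is a 0-arc or a θ-arc. It is *nondegenerate* if no tree arc is of these kinds. The start proposed in [1] is a tree directed away from $s$, with all other arcs empty.

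For potentials $\lambda$ with $\lambda_s=0$, the *tension* of an arc $j=(u,v)$ is $\tau_j=\lambda_v-\lambda_u$. In a nondegenerate state the potentials are fixed by requiring $\tau_j=0$ on tree arcs with $y_j<b_j$, and $\tau_j=1/a_j$ on tree arcs with $y_j>b_j$. The optimality conditions for the other arcs are

$$\tau_j\le0\ \ \text{(0-arcs with }b_j>0),\qquad \tau_j\le 1/a_j\ \ \text{(0-arcs with }b_j=0),\qquad 0\le\tau_j\le1/a_j\ \ \text{(θ-arcs)}. \tag{2}$$

These are conditions (4) and (5) of [1], with a misprinted sign in (5) corrected.

A step takes any violated condition and the cycle that its arc closes with the tree. The cycle is oriented along the arc if the tension is too large, and against it otherwise. The step is *improving* if a small shift of flow around the cycle lowers the cost. Flow is then shifted until some arc of the cycle reaches $0$ or $b_j$, and such an arc is dropped from the tree extended by the chosen arc. A step that is not improving changes only the tree. In a nondegenerate state every step is improving.

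A flow is determined by the tree and the set of θ-arcs outside it. Hence every run has at most $3^m$ improving steps.

## 3 Problem Solution

*Theorem 1.* For every $r\ge1$ there is an instance of (1) on an acyclic graph without parallel arcs, with $O(\sqrt r)$ nodes, $O(r)$ arcs and integer data $b_j,d_i$ of $O(r)$ bits, with the following property. Some run, started from a tree directed away from $s$, begins with at least $2^r$ improving steps. Each of these steps is made in a nondegenerate state, takes a most violated condition (2), and has a unique arc to drop.

Two arcs have $a_j=1$. The remaining coefficients may be arbitrary numbers in $(0,1]$. In particular, they may all equal 1, or all equal the value $\delta=1/4$ that represents non-expandable arcs.

Taking $r=\Theta(n^2)$ and using the bound $3^m$, we obtain the worst case $2^{\Theta(n^2)}$ stated in the abstract.

The run is first described on an auxiliary directed graph $O$. Its vertices are $0,\dots,5$, and its twelve edges are the pairs $uv$ with $v\equiv u+1\pmod3$.

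*Definition 2.* A spanning tree of $O$ is *low* if it is not a directed path. An *exchange* adds an edge that forms a directed triangle with two tree edges, and drops one of these two.

*Definition 3.* Let $w=w_0\dots w_5$ be an ordering of the vertices with $w_{i+1}\equiv w_i+1\pmod 3$. The tree $X(w)$ has the edges $w_0w_1$, $w_1w_2$, $w_2w_3$, $w_3w_4$, $w_1w_5$. Its *chord* is the edge $w_0w_4$ of $O$.

*Statement 1.* There is a sequence of 45 exchanges from $X(012345)$ to itself, through low trees only, such that every edge of $O$ is the chord of some visited tree $X(w)$.

We prove Statement 1. Write an exchange as (added edge, dropped edge). From $X(w)$ we have two moves:

- Move I: $(w_5w_0,\,w_0w_1)$, $(w_3w_1,\,w_1w_2)$. It ends at $X(w_2w_3w_1w_5w_0w_4)$.
- Move II: $(w_2w_0,\,w_0w_1)$, $(w_3w_1,\,w_1w_2)$, $(w_4w_2,\,w_3w_4)$. It ends at $X(w_4w_2w_3w_1w_5w_0)$.

Every tree on the way has a vertex with two outgoing edges, so it is low. Six applications of Move I go once around a row of the table below. Move II leads from the first word of a row to the first word of the next row, cyclically.

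| Words | Chords |
|---|---|
| 012345, 231504, 153420, 345012, 504231, 420153 | 04, 20, 12, 31, 53, 45 |
| 423150, 312045, 201534, 150423, 045312, 534201 | 45, 34, 23, 12, 01, 50 |
| 531204, 123450, 342015, 204531, 450123, 015342 | 50, 15, 31, 23, 42, 04 |

The tour has $3(6\cdot2+3)=45$ exchanges, and all twelve edges occur as chords. Statement 1 is proved.

The edges of $O$ will have parallel *copies*, each with a capacity.

*Definition 4.* A *schedule* is a sequence of operations of two kinds.

- An exchange has weight 1 and *loads* the three edges of its triangle.
- A *release* of a copy $c$ is allowed when the tree is $X(w)$ and $c$ is a copy of its chord. It keeps the tree and loads the four edges of the path $w_0w_1w_2w_3w_4$. Its weight is the capacity of $c$.

A *stay* of an edge runs from an exchange that adds it through the next exchange that drops it. It is *inner* if both exchanges belong to the schedule. Its *load* is the total weight of its operations that load the edge.

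*Statement 2.* For every $r\ge0$ there are a set $A_r$ of at most $50r$ copies with positive integer capacities and a schedule $P_r$ from $X(012345)$ to itself through low trees. The schedule has at least $45(2^r-1)$ operations, has total weight $W_r\le9(6^r-1)$, and releases only copies from $A_r$. Each inner stay is assigned a copy of its edge from $A_r$ so that:

1) the capacity of the copy equals the load of the stay;
2) the stays and releases of each copy alternate without overlap, beginning and ending with a stay.

We prove Statement 2 by induction, starting with empty $P_0$ and $A_0$. Let $Q$ be the tour of Statement 1 with one release inserted for every copy in $A_r$. Let $P_{r+1}$ consist of $P_r$, then $Q$, then $P_r$ again.

Stays that are inner to either occurrence of $P_r$ keep their copies. Any other inner stay of $P_{r+1}$ begins in $Q$ or is unfinished at the end of the first $P_r$. There are at most $45+5$ such stays. Give each a new copy whose capacity is its load.

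Property 1) holds because the two occurrences of $P_r$ have the same weights. Property 2) holds because an old copy is released exactly once between them, and a new copy has a single stay.

Every copy in $A_r$ has a stay, and an operation loads at most four edges. Hence the capacities in $A_r$ sum to at most $4W_r$, and $W_{r+1}\le 6W_r+45$. The number of operations is doubled and increased by at least 45. Statement 2 is proved.

We now prove Theorem 1.

*The network.* There are eight main nodes $0,\dots,5,0',3'$, and the source is node 3. Edges of $O$ that enter 0 or 3 are redirected to $0'$ or $3'$, respectively. Put $D=9\cdot6^r$. Each main node has $\lceil\sqrt{50r+6}\rceil$ *ports*. A port is a node of demand $D$, reached from its main node by an arc with $b_j=2D$. Main nodes have no demand.

The initial tree consists of the port arcs and the following arcs between main nodes:

$$30,\quad 01,\quad 12,\quad 15,\quad 34,\quad 00',\quad 33'.$$

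It is directed away from the source, and each of its arcs carries at least $D$. The arcs $00'$ and $33'$ have $a_j=1$ and $b_j=0$. We call these two arcs and the port arcs *permanent*.

The remaining arcs are initially empty. They are the copies in $A_r$, one copy $c_0$ of the edge 23, and one copy for each of the at most five stays that begin in $P_r$ and do not end in it. A copy joins a port of the tail of its edge to a port of the head. There are at most $50r+6$ copies, so they can be given distinct pairs of ports. The graph is acyclic and has no parallel arcs.

*The intended run.* The first step takes $c_0$, shifts one unit around the cycle through $3,0,1,2,3'$, and drops the arc 30. After the permanent arcs are contracted, the tree is $X(012345)$. From then on we follow $P_r$:

- For an exchange, take the copy assigned to the new stay and shift one unit along it.
- For a release, take the released copy and shift its whole capacity against it.

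In both cases the cycle passes forward through the arcs that represent the loaded edges. Apart from a released copy, its other arcs are permanent.

For copies in $A_r$, let $b_j$ be the capacity from Statement 2. For each other non-permanent arc, let $b_j$ be its intended flow when it is dropped, or its final flow plus 1 if it is never dropped. All data have $O(r)$ bits.

*The shifts are those of the method.* The total shift is $1+W_r<D$, so no permanent arc reaches $0$ or $b_j$.

The flow on a non-permanent tree arc never decreases. It is positive from the step that adds the arc, and the step that drops the arc raises it by 1. By the choice of capacities, it equals $b_j$ after that step and is at most $b_j-1$ before it.

By property 2), a copy is therefore a 0-arc outside the tree when it is to be added, and a θ-arc outside the tree when it is to be released. Each intended shift brings exactly one arc to a bound, namely the dropped arc or the released copy. All states are nondegenerate.

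*The chosen conditions are most violated.* Initially the potential is 1 at $0'$, $3'$ and their ports, and 0 elsewhere. The largest violation is 1, and $c_0$ attains it.

For a later tree, choose integers $h(v)\equiv v\pmod 3$ with $h(v)=h(u)+1$ on its edges $uv$. Since the tree is low, any two heights differ by at most 4. Up to a common constant, the potentials are

$$\lambda_v=-\lfloor h(v)/3\rfloor\ \ (v=0,\dots,5),\qquad \lambda_{0'}=\lambda_0+1,\qquad \lambda_{3'}=\lambda_3+1,$$

and ports have the potentials of their main nodes. Indeed, these values give the required tensions on the permanent arcs, and give an arc representing the edge $uv$ the tension

$$\tau=\frac{h(u)+1-h(v)}3, \tag{3}$$

which vanishes on tree edges.

As $h(v)-h(u)\in\{-2,1,4\}$, the tension (3) is $1$, $0$ or $-1$. The same is true of the tension $(h(3)-h(0))/3$ of the arc 30. Since $1/a_j\ge1$, no condition (2) is violated by more than 1.

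The edge added by an exchange has $h(u)=h(v)+2$, so its copy is a 0-arc of tension 1. A chord has $h(v)=h(u)+4$, so a released copy is a θ-arc of tension $-1$. Both violations are maximal. The run has at least $1+45(2^r-1)\ge2^r$ steps, and Theorem 1 is proved.

If parallel arcs are allowed, contracting the port arcs gives $2^{\Omega(m)}$ steps on eight nodes. The next theorem shows that the second expandable arc cannot be spared.

*Theorem 2.* Suppose that exactly one arc is expandable and that the initial flow has $y_j\le b_j$ on all other arcs. Then every run has at most $(1+2m/n)^n$ improving steps. Parallel arcs are allowed.

This bound is polynomial for fixed $n$, and is $2^{O(n\log n)}$ without parallel arcs. The start in Theorem 1 also has $y_j\le b_j$ outside its two special arcs.

We prove Theorem 2. Let $g=(p,q)$ be the expandable arc. While no other arc exceeds $b_j$, a shift saves at most $1/a_g$ per unit, and overloading another arc costs $1/\delta=2/a_g$ per unit. So no other arc is ever overloaded. Every improving step lowers $y_g$ from a value above $b_g$, and at that moment $g$ is a tree arc.

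List the flows from which improving steps start. Call an arc $j\ne g$ *open* if $0<y_j<b_j$. Open arcs belong to the tree. Let $\Phi(\nu,\mu)$ be the maximum of $\prod_{i=1}^{\nu}(2e_i+1)$ over nonnegative integers $e_i$ with sum at most $\mu$.

Consider a block of consecutive flows in the list, and a set $S\ni p$ that is connected by arcs inside $S$ which are open throughout the block. Then $q\notin S$, because $g$ is a tree arc. Let $\nu=n-|S|\ge1$. Suppose that at most $\mu$ arcs $j\neq g$ have an end outside $S$ and do not remain at one bound throughout the block. We claim that the block has at most $\Phi(\nu,\mu)$ flows, and argue by induction on $\nu$.

Let $e$ of these arcs cross the boundary of $S$. Since $S$ is connected in the tree, the cycle of each improving step crosses the boundary exactly twice. It enters $S$ against $g$ and leaves through another arc. Hence the flow on each of the $e$ arcs is monotone during the block. The block splits into at most $2e+1$ parts, in each of which every one of these arcs is constantly empty, constantly open, or constantly full.

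If a part contains two or more flows, one of the $e$ arcs is open in it. Add to $S$ the outer ends of all such open arcs. Each of the $e$ arcs is now inside $S$ or fixed at a bound. By induction the part has at most $\Phi(\nu-1,\mu-e)$ flows. This bound also holds for a part with a single flow, which is the only possibility when $\nu=1$. The claim follows.

Apply the claim to the whole list with $S=\{p\}$. The inequality of arithmetic and geometric means gives $\Phi(n-1,m)\le(1+2m/n)^n$. Theorem 2 is proved.

## 4 The problem with undefined factors

With $l$ scenarios the problem is

$$\min\sum_jx_j,\quad \sum_{j\text{ into }i}y^k_j-\sum_{j\text{ out of }i}y^k_j\ge d_i\ (i\ne s),\quad 0\le y_j^k\le a_j^kx_j+b_j^k,\quad x\ge0,\quad k=1,\dots,l. \tag{4}$$

All data are nonnegative, and zero coefficients $a_j^k$ are allowed. Writing inequalities at all nodes does not change the optimal value [1, Statement 11].

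Let $V(t)$ be this value when the demand at one node $v^*$ is increased by $t\ge0$. Let $N_l(n)$ be the largest number of linear pieces of $V$ over networks with at most $n$ nodes and no parallel arcs. Opposite arcs are allowed.

*Theorem 3.* $N_1(n)\le 9^n$. For all sufficiently large $n$ and $2\le l\le n$, we have $N_l(n)=n^{\Theta(ln)}$, with absolute constants in the exponent.

The sparse networks of [3, Lemma 1], with their arcs subdivided, give $N_1(n)\ge 2^{\Omega(n)}$. Thus it is the second scenario that changes the order of growth.

After the capacity multipliers are eliminated, the dual of (4) is

$$\max\ \sum_{k,i}d_i\lambda_i^k-\sum_{k,j}b_j^k(\tau_j^k)_+,\qquad \sum_ka_j^k(\tau_j^k)_+\le1\ \text{ for all } j,\qquad \lambda\ge0,\quad\lambda^k_s=0. \tag{5}$$

We first prove the upper bounds. In each scenario fix the order of the potentials, with $s$ first. Then (5) becomes a linear program in $\nu=l(n-1)$ variables with at most $\nu+m$ inequalities, and a finite maximum is attained at a vertex. Each vertex gives an affine function of $t$, so

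$$N_l(n)\le(n!)^l\binom{\nu+n^2}{\nu}=n^{O(ln)}.$$

For $l=1$ we use a degree argument similar to Balinski's signatures [8]. The slope given by a vertex $\lambda$ is $\lambda_{v^*}$. Join two nodes if their potentials are equal, or if they are the ends of an arc with $a_j\tau_j=1$. This graph is connected, since otherwise a component missing $s$ could be shifted slightly in both directions.

Along a simple path from $s$ to $v^*$, let $F^+$ and $F^-$ be the sets of such tight arcs traversed forward and backward. Then $\lambda_{v^*}=c(F^+)-c(F^-)$, where $c(F)=\sum_{j\in F}1/a_j$.

For either set $F$, let $\chi\in\{-1,0,1\}^n$ be its vector of indegrees minus outdegrees. Every feasible $\lambda'$ satisfies $\chi\cdot\lambda'=\sum_{j\in F}\tau'_j\le c(F)$, with equality at $\lambda$. Hence $\chi$ determines $c(F)$, and there are at most $3^n\cdot 3^n$ slopes.

For the lower bound we use a folding recursion of the kind familiar from [2, 9]. Let $K$ and $R$ be positive integers, and put

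$$\varphi(A,B)=A+2B+2\sum_{h=1}^K\big[(A-h)_++(B-h)_+\big].$$

Consider nonnegative variables $z_0$ and $z_i,A_i,B_i,C_i$ $(i=1,\dots,R)$ subject to

$$\begin{aligned}(z_{i-1}-A_i)+(K-B_i)&=K,\\ (C_i-0)+(K-B_i)&=K,\\ 2K(A_i-C_i)+(2K-z_i)&=2K,\end{aligned} \tag{6}$$

where every difference in parentheses is required to be nonnegative. The equations say that $z_{i-1}=A_i+B_i$, $C_i=B_i$ and $z_i=2K(A_i-B_i)$.

*Statement 3.* There are weights $c_i>0$ such that the minimum $F_0(z_0)$ of $f=\sum_ic_i\varphi(A_i,B_i)$ subject to (6) has $(2K)^R$ linear pieces on $[0,2K]$, all with slopes in $(0,2K+1)$.

We prove Statement 3. Put $F_R=0$, and for $0\le z\le2K$ put

$$F_{i-1}(z)=\min\{\varphi(A,B)+\varepsilon_iF_i(2K(A-B)):\ A+B=z,\ 0\le B\le K,\ 0\le A-B\le1\}.$$

Here $\varepsilon_i>0$ is so small that all slopes of $\varepsilon_iF_i$ are below $1/(4K)$ in absolute value. This corresponds to the weights $c_i=\varepsilon_1\cdots\varepsilon_{i-1}$.

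On consecutive unit intervals, $\varphi$ has slopes $1,3,5,\dots$ in $A$ and $2,4,6,\dots$ in $B$. Its minimizer for $A+B=z$ therefore follows the staircase $(0,0),(1,0),(1,1),(2,1),\dots$. This point is feasible and has $A-B=\operatorname{dist}(z,2\mathbb Z)$. The minimum $G(z)$ has slopes $1,2,\dots,2K$.

Moving $A$ away from this point by $\Delta\neq0$, with $z$ fixed, raises $\varphi$ by at least $|\Delta|$ and changes the second term by less than $|\Delta|$. Hence

$$F_{i-1}(z)=G(z)+\varepsilon_iF_i\big(2K\operatorname{dist}(z,2\mathbb Z)\big).$$

The second term has slopes below $1/2$ in absolute value, and reproduces all pieces of $F_i$ on each of the $2K$ unit intervals. So the number of pieces is multiplied by $2K$. Statement 3 is proved.

It remains to place (6) inside (5). Expressing linear equations through two coupled flow problems goes back to Itai [10]. The additional point here is that each node must serve in many equations.

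*Statement 4.* If $K$ is odd and $2\le l\le5K$, then $N_l(26K+2)\ge(2K)^{K(l-1)}$.

We prove Statement 4. Take $R=K(l-1)$ and the complete directed graph on $26K+2$ nodes.

*Variables.* Split the indices $i$ into $l-1$ consecutive groups of size $K$. Assign $z_0$ to scenario 1, and in group $k$ let the $z_i$ alternate between scenarios $k+1$ and $k$. Since $K$ is odd, the group ends in scenario $k+1$. Assign $A_i,C_i$ to the scenario of $z_{i-1}$, and $B_i$ to that of $z_i$.

In every scenario, represent each constant $h=1,\dots,2K$ by a variable $\rho$ with the equation $(\rho-0)/h=1$. The constant 0 is the potential of $s$.

Apart from $z_0$, a scenario has at most $6K$ variables. We identify them with its potentials at distinct nodes of one fixed set of $6K$ nodes, and put $z_0=\lambda^1_{v^*}$ at a separate node $v^*$.

*Equations.* After division by its right side, each equation has the form

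$$\alpha(p-q)+\alpha'(p'-q')=1,\qquad \alpha,\alpha'>0, \tag{7}$$

with $p,q$ in some scenario $k$ and $p',q'$ in scenario $k+1$. For the constants the second term is absent. Each $k$ has at most $5K$ equations.

Take four further sets of nodes $U_0,U_0',U_1,U_1'$, each indexed by the residues modulo $5K$. To the $e$-th equation belonging to $k$ assign the arc $j=(u,v)$ from node $e$ of $U_{k\bmod2}$ to node $e+k$ of $U'_{k\bmod2}$. These arcs are distinct because $l\le5K$.

Put $a_j^k=\alpha$ and $a_j^{k+1}=\alpha'$. Declare $\lambda_v^k,\lambda_u^k,\lambda_v^{k+1},\lambda_u^{k+1}$ to be *tied* to $p,q,p',q'$, respectively. Scenario $k+1$ is omitted when the second term is absent. No potential on the four new sets is tied twice, since different values of $k$ of the same parity involve disjoint pairs of scenarios. All other coefficients $a_j^k$ are zero.

*Objective.* Put

$$\Psi=\sum_{\text{equation arcs }j}\Big(1-\sum_ka_j^k\tau_j^k\Big)+\sum_{\text{tied pairs }(\xi,\eta)}|\xi-\eta|+\sum_{k\ge2}\lambda^k_{v^*}.$$

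Every summand is nonnegative on the feasible set of (5). There, a summand of the first kind vanishes exactly when the tensions involved are nonnegative and satisfy the equation. So the feasible points with $\Psi=0$ project onto exactly the solutions of (6).

Hoffman's theorem [11] says that the distance to the solution set of a consistent finite linear system is at most a constant times the largest violation. Thus a feasible point of (5) lies within a constant multiple of $\Psi$ from the feasible points with $\Psi=0$. The function $t\sum_k\lambda^k_{v^*}-f$ is Lipschitz, uniformly for $0\le t\le2K+1$. For a sufficiently large $\Lambda$ and all these $t$, its penalized maximum over the feasible set of (5) is therefore

$$\max\Big(t\sum_k\lambda^k_{v^*}-f-\Lambda\Psi\Big)=\max_z\big(tz-F_0(z)\big). \tag{8}$$

Up to a constant, $-f-\Lambda\Psi$ is a linear function $\sum\gamma_i^k\lambda_i^k$ minus a nonnegative combination of terms $(\lambda_v^k-\lambda_u^k)_+$ with $u,v\ne s$. Take the coefficients of these terms as the numbers $b_j^k$ on the arcs $j=(u,v)$.

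Put $d_i=\max(0,\max_k\gamma_i^k)$, and $b_j^k=d_i-\gamma_i^k$ on the arc $j=(s,i)$. Since $\lambda\ge0$, this produces the linear part. All remaining $b_j^k$ are zero.

By duality, $V(t)$ equals (8) up to a constant on $[0,2K+1]$. The right side of (8) has a breakpoint at each of the slopes counted in Statement 3. Statement 4 is proved.

To finish the proof of Theorem 3, take the largest odd $K$ with $26K+2\le n$ and place the variables in the first $\min(l,5K)$ scenarios. The remaining scenarios enter only through the last sum in $\Psi$. This gives $n^{\Omega(ln)}$ pieces. Theorem 3 is proved.

## 5 Conclusion

The count behind the finiteness proof in [1] can be improved only by a constant factor in the exponent. This remains true on dense acyclic networks with two expandable arcs, without degeneracy, and under the largest-violation rule with arbitrary ties. One expandable arc does not permit such runs from a feasible start. We have not determined whether $2^{\Omega(n^2)}$ steps are possible when the largest violation is always unique.

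For $2\le l\le n$ scenarios, with zero expansion coefficients allowed, the cost curve has $n^{\Theta(ln)}$ pieces in the worst case. Any method that traces this curve needs that many steps. A deterministic network with the same curve needs $\Omega(ln\log n)$ nodes, so $l$ copies of the node set do not suffice, however they are joined.
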